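\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\L{\mathbb{L}}
\def\M{\mathcal{M}}
\newcommand{\assu}[2]{\medskip\noindent\textbf{Assumption #1}: \emph{#2}\par\medskip}

\title{A short proof of consistent model selection\\ for affine causal processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bardet, Kamila and Kengne showed that a penalized Gaussian quasi-likelihood selects the true
model in a finite family of affine causal time series, with probability tending to one.
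We give a short and self-contained proof under the same fourth moment condition.
The ergodic theorem, applied to a Taylor remainder written in polar coordinates, yields one
quadratic lower bound for the contrast over all the candidate models. This bound excludes
underfitting and overfitting together, and no limit theorem for the quasi-maximum likelihood
estimator is needed. We also show that the conditions which the original proof uses, but
which its statement leaves implicit, cannot be removed.

\medskip\noindent
\textbf{Keywords:} model selection, affine causal processes, consistency, quasi-likelihood, BIC.
\end{abstract}

\section{Introduction}

A penalized criterion chooses among statistical models by adding a price for each parameter to
a measure of lack of fit. The best known ones are AIC \cite{Akaike} and BIC \cite{Schwarz}.
A criterion is \emph{consistent} if it picks the true model with probability tending to one.
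This note concerns consistency for the following time series. Write $\R^\infty$ for the real
sequences with finite support, and let $(\xi_t)_{t\in\Z}$ be i.i.d.\ real random variables with
mean $0$ and variance $1$.

\medskip\noindent
\textbf{Class $\mathcal{AC}(M,f)$}: given $f:\R^\infty\to\R$ and $M:\R^\infty\to[0,\infty)$,
this is the set of processes such that
\begin{equation}\label{eq:AC}
X_t=M(X_{t-1},X_{t-2},\ldots)\,\xi_t+f(X_{t-1},X_{t-2},\ldots),\qquad t\in\Z.
\end{equation}
These \emph{affine causal} processes include the AR$(\infty)$, ARCH$(\infty)$, APARCH and
ARMA-GARCH models.

\medskip
Consistent order selection for ARMA processes is due to Hannan \cite{Hannan}, and Sin and White
\cite{SW} gave a general scheme for dependent data. Bardet, Kamila and Kengne
\cite[Theorem 3.1]{BKK} treated the whole class \eqref{eq:AC}.\footnote{All references to
\cite{BKK} follow the arXiv version of July 2019.} Their proof has two cases. Models that miss
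the true parameter are excluded by a uniform law of large numbers. Models that are too large
are excluded through the consistency and the asymptotic normality of the quasi-maximum
likelihood estimator (QMLE) and the convergence of the empirical Hessian, which come from
Bardet and Wintenberger \cite{BW}.

Later work obtained strong consistency \cite{K20}, allowed covariates and boundary parameters
\cite{DK}, and studied efficiency \cite{BKK23}. The closest proofs to compare with are those of
Kengne \cite{K20,K22}, the second of which is written for a general contrast. They keep the two
cases, and they rest on the consistency of the QMLE, an approximation of the gradient of the
contrast, and the convergence of its Hessian. These later papers also use other summability
conditions, which admit some penalties not covered by \cite{BKK}. That extension is not our
subject.

\medskip
We ask how much of this theory the theorem of \cite{BKK} really needs, and answer in two parts.

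\medskip
(i) No limit theorem for the QMLE is needed. Subtract from the contrast its first order Taylor
polynomial at the true parameter $\theta^*$, and divide by $\|\theta-\theta^*\|^2$. In polar
coordinates around $\theta^*$, this quotient is continuous on a compact set and has a positive
mean everywhere. Its empirical mean is therefore eventually bounded away from zero, uniformly.
It follows that the selected model $\widehat m$ and its estimator satisfy
\begin{equation}\label{eq:key}
c\,n\,\|\widehat\theta(\widehat m)-\theta^*\|^2+\big(|\widehat m|-|m^*|\big)\,\kappa_n<\kappa_n
\end{equation}
with probability tending to one, where $c>0$, $m^*$ is the true model and $\kappa_n$ is the
price of a parameter. The theorem can be read off \eqref{eq:key}. There is no preliminary
consistency step, central limit theorem, likelihood equation, gradient approximation or
convergence of Hessians. Once the process is given, the only probabilistic limit theorem used
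is Birkhoff's.

\medskip
(ii) The proof in \cite{BKK} uses a few conditions that are not repeated in the statement of
the theorem, notably a nondegeneracy condition. We write them out and show that the theorem is
false if any one of them is omitted.

\medskip
The ingredients are classical. The covering argument is Wald's \cite{Wald}. Controlling a
likelihood ratio by a quadratic expansion, without the likelihood equation, goes back to
Chernoff \cite{Chernoff}; see also Andrews \cite{Andrews} and the quadratic bracketing of
Spokoiny \cite{Spokoiny}. In those works the expansion is local, and the estimator must be
localized separately. Coordinates made of a distance and a direction appear in the locally
conic models of Dacunha-Castelle and Gassiat \cite{DCG}, and comparing a penalized minimizer
with the truth is the usual ``basic inequality'' \cite{vdG}. The simplification here comes from
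applying Wald's argument to the normalized remainder, which merges the local and the global
steps.

Section \ref{Def} fixes the setting and Section \ref{Asympto} states the results. Section
\ref{Examples} gives an example and the counterexamples. The proofs are in Section
\ref{Proofs}, where Subsections \ref{sub:lem}--\ref{sub:theo} contain the whole proof of the
theorem.

\section{Definitions and Assumptions}\label{Def}

\subsection{Notation and assumptions}

Let $\Theta\subset\R^d$ be compact. We write $\|\cdot\|$ for the Euclidean norm and the
associated matrix norm, $\|\cdot\|_p$ for the norm of $\L^p(\P)$, and
$\|g\|_\Theta=\sup_{\theta\in\Theta}\|g(\theta)\|$. The symbol $\partial$ denotes
differentiation in $\theta$, and $C$ is a constant that may change from line to line.
For a family $\Psi_\theta$ of functions on $\R^\infty$, with scalar, vector or matrix values,
the basic Lipschitz condition is the following.

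\assu{A$(\Psi_\theta,\Theta)$}{$\|\Psi_\theta(0)\|_\Theta<\infty$, and for some summable
sequence $\alpha_k(\Psi_\theta,\Theta)\ge0$,
\[
\|\Psi_\theta(x)-\Psi_\theta(y)\|_\Theta\le\sum_{k\ge1}\alpha_k(\Psi_\theta,\Theta)\,|x_k-y_k|,
\qquad x,y\in\R^\infty .
\]}

\subsection{The framework}

We observe $X_1,\ldots,X_n$, where $X\in\mathcal{AC}(M_{\theta^*},f_{\theta^*})$ and
$\theta^*\in\Theta$ is unknown. As in \cite{BW}, the known functions $f_\theta(x)$ and
$M_\theta(x)$ are twice continuously differentiable in $\theta$. Put $H_\theta=M_\theta^2$.
We treat together the two cases considered in \cite{BKK}.

\begin{itemize}
\item \emph{The general case.} A$(\partial^jf_\theta,\Theta)$ and A$(\partial^jM_\theta,\Theta)$
hold for $j=0,1,2$. The set $\Theta(r)$ is defined by
$\sum_k\alpha_k(f_\theta,\{\theta\})+\|\xi_0\|_r\sum_k\alpha_k(M_\theta,\{\theta\})<1$, and we put
\[
a_t=\sum_{k\ge t}\big(\alpha_k(f_\theta,\Theta)+\alpha_k(M_\theta,\Theta)\big).
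\]
\item \emph{The NLARCH$(\infty)$ case.} Here $f_\theta=0$,
$H_\theta(x)=\widetilde H_\theta(x_1^2,x_2^2,\ldots)$, and
A$(\partial^j\widetilde H_\theta,\Theta)$ holds for $j=0,1,2$. The set $\widetilde\Theta(r)$ is
defined by $\|\xi_0\|_r^2\sum_k\alpha_k(\widetilde H_\theta,\{\theta\})<1$, and we put
\[
a_t=\sum_{k\ge t}\alpha_k(\widetilde H_\theta,\Theta).
\]
\end{itemize}

Let $r\ge2$ and $\|\xi_0\|_r<\infty$. If $\theta^*\in\Theta(r)$, or
$\theta^*\in\widetilde\Theta(r)$ in the second case, then \eqref{eq:AC} has a stationary ergodic
solution with $\|X_0\|_r<\infty$, in which $\xi_t$ is independent of
$\mathcal F_{t-1}=\sigma(X_s,\,s<t)$; see \cite{DW} and
\cite[Proposition 1 and Corollary 1]{BW}. The observed process is this solution.

A \emph{model} is a set $m\subset\{1,\ldots,d\}$, of cardinality $|m|$, with parameter space
$\Theta(m)=\{\theta\in\Theta:\theta_i=0\text{ for }i\notin m\}\ne\emptyset$. We fix a family
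$\M$ of models and put $\Theta_\M=\bigcup_{m\in\M}\Theta(m)$, a compact set. The true model
$m^*\in\M$ is the smallest one containing $\theta^*$. That is, for $m\in\M$,
\begin{equation}\label{eq:true}
\theta^*\in\Theta(m)\iff m^*\subset m .
\end{equation}

\subsection{The quasi-likelihood and the selection criterion}

\assu{D$(\Theta)$}{$H_\theta(x)\ge\underline h$ for some $\underline h>0$ and all
$\theta\in\Theta$, $x\in\R^\infty$.}

\noindent Fix $u\in\R^\infty$ to stand for the unobserved past. Write
$\Psi^t_\theta=\Psi_\theta(X_{t-1},X_{t-2},\ldots)$ and
$\widehat\Psi^t_\theta=\Psi_\theta(X_{t-1},\ldots,X_1,u)$, and set
\[
q_t(\theta)=\frac{(X_t-f^t_\theta)^2}{H^t_\theta}+\log H^t_\theta,\qquad
\widehat q_t(\theta)=\frac{(X_t-\widehat f^t_\theta)^2}{\widehat H^t_\theta}
+\log\widehat H^t_\theta .
\]
The Gaussian quasi-log-likelihood is $\widehat L_n=-\frac12\sum_{t=1}^n\widehat q_t$.
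The QMLE in the model $m$ and the selected model are any measurable choices of
\[
\widehat\theta(m)\in\operatorname*{argmax}_{\theta\in\Theta(m)}\widehat L_n(\theta),\qquad
\widehat m\in\operatorname*{argmin}_{m\in\M}
\big\{-2\widehat L_n(\widehat\theta(m))+|m|\,\kappa_n\big\},
\]
where the sequence $(\kappa_n)$ is positive and nondecreasing.

\section{Asymptotic results}\label{Asympto}

\subsection{Assumptions for the asymptotic study}

\assu{Id$(\Theta)$}{If $\theta\in\Theta$, and $f^0_\theta=f^0_{\theta^*}$ and
$M^0_\theta=M^0_{\theta^*}$ a.s., then $\theta=\theta^*$.}

\assu{K$_0(\Theta)$}{$\sum_{t\ge1}a_t/\kappa_t<\infty$.}

\assu{Var}{If $v\in\R^d$ and
$v^\top\partial f^0_{\theta^*}=v^\top\partial H^0_{\theta^*}=0$ a.s., then $v=0$.}

\assu{S}{There is $\delta>0$ such that the segment $[\theta^*,\theta]$ lies in $\Theta$ whenever
$\theta\in\Theta_\M$ and $\|\theta-\theta^*\|\le\delta$.}

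\noindent Assumption S allows a Taylor expansion at $\theta^*$. It holds if $\theta^*$ is
interior to $\Theta$, or if $\Theta$ is convex.

\subsection{Asymptotic model selection}

\begin{theo}\label{theo:1}
Let $\theta^*\in\Theta(r)$, or $\theta^*\in\widetilde\Theta(r)$ in the NLARCH$(\infty)$ case,
with $r\ge4$. Assume {\rm D$(\Theta)$, Id$(\Theta)$, K$_0(\Theta)$, Var} and {\rm S}, and let
$\kappa_n\to\infty$ with $\kappa_n=o(n)$. Then, as $n\to\infty$,
\[
\P(\widehat m=m^*)\longrightarrow1\qquad\text{and}\qquad
\widehat\theta(\widehat m)\stackrel{\P}{\longrightarrow}\theta^* .
\]
\end{theo}

\begin{remark}\label{rem:1}
This is Theorem 3.1 of \cite{BKK}, with the hypotheses of its proof written out.
\begin{enumerate}
\item For $r\ge4$, Assumptions K$(\Theta)$ and $\widetilde{\rm K}(\Theta)$ of \cite{BKK} require
the series in K$_0(\Theta)$ to converge after the Lipschitz coefficients of the first
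derivatives have been added to $a_t$. So K$_0(\Theta)$ is weaker. (They also mention a condition
B$(\Theta)$, which is not defined there and is disregarded here.)
\item Four conditions are absent from the printed statement but are used in its proof. Lemma 3
of \cite{BKK} invokes $\kappa_n\to\infty$. It invokes Var, in the stronger form that either the
components of $\partial f^0_\theta$ or those of $\partial H^0_\theta$ are linearly independent.
It also expands the likelihood along a segment from $\theta^*$ taken inside $\Theta(m)$, which
is the role of S. Finally, the last step of the proof invokes $\kappa_n=o(n)$. Subsection
\ref{sub:counter} shows that none of the four can be dropped.
\end{enumerate}
\end{remark}

The theorem comes from the next inequality, in which
$S_n=\sum_{t=1}^n\partial q_t(\theta^*)$.

\begin{proposition}\label{prop:1}
Under the assumptions of Theorem \ref{theo:1}, $\E\|S_n\|^2\le Cn$, and there is a constant
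$c>0$ such that, almost surely, for all large $n$,
\begin{equation}\label{eq:quad}
\sum_{t=1}^n\big(q_t(\theta)-q_t(\theta^*)\big)\ \ge\
c\,n\,\|\theta-\theta^*\|^2-\frac{\|S_n\|^2}{4cn}\qquad\text{for every }\theta\in\Theta_\M .
\end{equation}
\end{proposition}

The same argument gives two almost sure statements. Versions of the second, under other
conditions, are in \cite{K20,DK,K22}.

\begin{corollary}\label{cor:1}
Under the assumptions of Theorem \ref{theo:1}:
\begin{enumerate}
\item $\widehat\theta(\widehat m)\to\theta^*$ a.s., and this needs neither {\rm Var} nor {\rm S};
\item if $\kappa_n/\log\log n\to\infty$, then almost surely $\widehat m=m^*$ for all large $n$.
\end{enumerate}
\end{corollary}

\section{Examples}\label{Examples}

\subsection{ARCH models with four moments}

Let $\E\xi_0^4<\infty$ and $\E\xi_0^6=\infty$. Take $f_\theta=0$ and
$H_\theta(x)=\theta_1+\theta_2x_1^2+\theta_3x_2^2$ on $\Theta=[\frac12,2]\times[0,b]^2$, where
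$0<2b\|\xi_0\|_4^2<1$. Let $\M=\{\{1\},\{1,2\},\{1,2,3\}\}$ and $\theta^*=(1,b/2,0)$. Since
$\xi_0^2$ is not constant, the variables $1,X_{-1}^2,X_{-2}^2$ are linearly independent, which
gives Id$(\Theta)$ and Var. The set $\Theta$ is convex, and $a_t=0$ for $t\ge3$. So Theorem
\ref{theo:1} applies whenever $\kappa_n\to\infty$ and $\kappa_n=o(n)$.

Here $\theta^*$ is a boundary point, where the QMLE in the largest model is not asymptotically
normal; see \cite{FZ} for this situation. Moreover, at $\theta=(1,0,0)$ we have
$\partial^2q_t/\partial\theta_2^2=(2X_t^2-1)X_{t-1}^4$, whose mean is
$\E[X_0^4+bX_0^6]=\infty$. Thus the usual domination of the Hessian, as in
\cite[Assumption (A4)]{K22}, fails. Our proof only needs to bound the Hessian from below.

\subsection{The implicit conditions cannot be removed}\label{sub:counter}

Throughout this subsection $\xi_t$ is standard Gaussian, $M_\theta=1$, $u=0$, $d=1$ and
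$\M=\{\emptyset,\{1\}\}$. The criterion compares $\kappa_n$ with
$\Lambda_n=2\big(\max_\Theta\widehat L_n-\widehat L_n(0)\big)$.

The conditions on $\kappa_n$ are needed for familiar reasons. With $f_\theta=\theta\in[-1,1]$,
we have $\Lambda_n=n\overline X_n^2$ as soon as the sample mean $\overline X_n$ lies in
$[-1,1]$. A bounded penalty then fails at $\theta^*=0$, and $\kappa_n=n$ fails at
$\theta^*=\frac12$.

For Var and S, let $\theta^*=0$, so that $m^*=\emptyset$. Fix a smooth function $\chi\ge0$ with
compact support in $(-1,1)$, equal to $1$ near $0$, and such that $\sum_{k\in\Z}\chi(y-k)=1$ for
all $y$. Set $f_0=0$ and consider the two AR$(\infty)$ families
\begin{align*}
\text{(a)}\quad&f_\theta(x)=\theta^7\sum_{k\ge2}\chi\big(|\theta|^{-1}-k\big)\,x_k,
&&\Theta=[-\tfrac12,\tfrac12];\\
\text{(b)}\quad&f_\theta(x)=\theta x_1+\sum_{k\ge2}k^{-7}\chi\big(k+\log|\theta|\big)\,x_k,
&&\Theta=\{0\}\cup\{\exp(-k):k\ge2\}.
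\end{align*}

\begin{proposition}\label{prop:2}
For each of these families there is a nondecreasing penalty, with $\kappa_n\to\infty$ and
$\kappa_n=o(n)$, such that $\P(\widehat m=m^*)\to0$. Apart from {\rm Var} in {\rm(a)} and
{\rm S} in {\rm(b)}, all the assumptions of Theorem \ref{theo:1} hold, as do those listed in
\cite[Theorem 3.1]{BKK}.
\end{proposition}

The mechanism is the one found by Hartigan \cite{Hartigan} for mixtures: near $\theta^*$, the
family points in infinitely many orthogonal directions.

\section{Proofs}\label{Proofs}

\subsection{Two lemmas}\label{sub:lem}

We first record the moment bounds given by the Lipschitz conditions (compare
\cite[Lemma 1]{BW}). Under A$(\Psi_\theta,\Theta)$ the series $\sum_k\alpha_k|X_{t-k}|$
converges a.s. Hence $\Psi_\theta(X_{t-1},\ldots,X_{t-N},0,\ldots)$ converges uniformly on
$\Theta$ as $N\to\infty$, and $\Psi_\theta^t$ is its limit. Since the first two derivatives also
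converge uniformly, they remain continuous on $\Theta$ and give the derivatives of the limit
along any segment in $\Theta$. By Minkowski's inequality,
\[
\big\|\,\|\Psi^t_\theta\|_\Theta\big\|_4\le\|\Psi_\theta(0)\|_\Theta+\|X_0\|_4\sum_{k\ge1}\alpha_k,
\qquad
\big\|\,\|\widehat\Psi^t_\theta-\Psi^t_\theta\|_\Theta\big\|_4
\le\big(\|X_0\|_4+\max_k|u_k|\big)\sum_{k\ge t}\alpha_k .
\]
In the NLARCH$(\infty)$ case the same holds with $X^2$, $u^2$ and $\L^2$ in place of $X$, $u$
and $\L^4$. In the general case, apply the Cauchy--Schwarz inequality to $H=M^2$, to its
derivatives, and to $\widehat H-H=(\widehat M+M)(\widehat M-M)$. In both cases,
\begin{gather}
\|\partial^jf^t_\theta\|_\Theta\in\L^4,\qquad\|\partial^jH^t_\theta\|_\Theta\in\L^2
\qquad(j=0,1,2),\label{eq:mom}\\
\big\|\,\|\widehat f^t_\theta-f^t_\theta\|_\Theta\big\|_4
+\big\|\,\|\widehat H^t_\theta-H^t_\theta\|_\Theta\big\|_2\le Ca_t.\label{eq:tail}
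\end{gather}
From now on we drop the indices $t$ and $\theta$ inside formulas, and write $e=X_t-f^t_\theta$.
By \eqref{eq:mom} and D$(\Theta)$, we have $\|e\|_\Theta\in\L^4$ and $\|q_t\|_\Theta\in\L^1$.

The first lemma removes the initial values. It corresponds to \cite[Lemma 1]{BKK}.

\begin{lemma}\label{lem:1}
Almost surely, $\Delta_n:=\sum_{t=1}^n\|\widehat q_t-q_t\|_\Theta=o(\kappa_n)$.
\end{lemma}

\begin{proof}
Since $H$ and $\widehat H$ are at least $\underline h$,
\[
|\widehat q_t-q_t|\le\underline h^{-1}\big(2|e|+|\widehat f-f|\big)\,|\widehat f-f|
+\big(\underline h^{-2}e^2+\underline h^{-1}\big)\,|\widehat H-H| .
\]
So $\E\|\widehat q_t-q_t\|_\Theta\le Ca_t$, by \eqref{eq:tail} and the Cauchy--Schwarz
inequality. By K$_0(\Theta)$, the series $\sum_t\|\widehat q_t-q_t\|_\Theta/\kappa_t$ has a
finite mean, hence converges a.s. Kronecker's lemma concludes.
\end{proof}

The second lemma is Wald's covering argument \cite{Wald}.

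\begin{lemma}\label{lem:2}
Let $T$ be a compact metric space. Let $Z_t(z)=Z(z;X_t,X_{t-1},\ldots)$, $z\in T$, be integrable
random variables, a.s.\ continuous in $z$. Suppose that $\E Z_0(z)>0$ for every $z$, and that
$\inf_TZ_0$ is bounded below by an integrable variable. Then there is a constant $c>0$ such
that, almost surely, $\inf_{z\in T}\sum_{t=1}^nZ_t(z)\ge2cn$ for all large $n$.
\end{lemma}

\begin{proof}
By monotone convergence, each $z$ is the centre of an open ball $B$ with $\E\inf_BZ_0>0$. Cover
$T$ by finitely many such balls, and take $2c>0$ smaller than all the corresponding means. Then
apply Birkhoff's ergodic theorem to $(\inf_BZ_t)_t$ for each of these balls.
\end{proof}

\subsection{Proof of Proposition \ref{prop:1}}

Let dots denote derivatives in $\theta$ along a unit vector $v$. Differentiating
$q=e^2/H+\log H$ gives
\begin{align}
\dot q&=-\frac{2e\dot f}{H}+\Big(1-\frac{e^2}{H}\Big)\frac{\dot H}{H},\label{eq:d1}\\
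\ddot q&=\frac2H\Big(\dot f+\frac{e\dot H}{H}\Big)^2-\frac{\dot H^2}{H^2}
-\frac{2e\ddot f}{H}+\Big(1-\frac{e^2}{H}\Big)\frac{\ddot H}{H}.\label{eq:d2}
\end{align}
At $\theta^*$ we have $e=\sqrt H\,\xi_t$, and $\xi_t\in\L^4$ is independent of
$\mathcal F_{t-1}$. By \eqref{eq:d1} and \eqref{eq:mom}, the vectors $\partial q_t(\theta^*)$
are therefore square integrable martingale differences. Hence
$\E\|S_n\|^2=n\,\E\|\partial q_0(\theta^*)\|^2\le Cn$.

On the compact set $T=\{(\rho,v):\rho\ge0,\ \|v\|=1,\ \theta^*+\rho v\in\Theta_\M\}$, define
\[
Z_t(\rho,v)=\frac{q_t(\theta^*+\rho v)-q_t(\theta^*)-\rho\,v^\top\partial q_t(\theta^*)}{\rho^2}
\quad(\rho>0),\qquad Z_t(0,v)=\tfrac12\,v^\top\partial^2q_t(\theta^*)\,v .
\]
We check the three hypotheses of Lemma \ref{lem:2}.

\medskip\noindent\emph{Continuity.} This is clear where $\rho>0$. For $\rho\le\delta$,
Assumption S and Taylor's formula give
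\begin{equation}\label{eq:taylor}
Z_t(\rho,v)=\tfrac12\,v^\top\partial^2q_t(\theta^*+\sigma v)\,v
\quad\text{for some }\sigma\in[0,\rho],
\end{equation}
which proves continuity at $\rho=0$.

\medskip\noindent\emph{Lower bound.} The first term of \eqref{eq:d2} is nonnegative. By
\eqref{eq:mom} and the Cauchy--Schwarz inequality, the other three are dominated by an
integrable variable, uniformly in $\theta$ and $v$. In view of \eqref{eq:taylor}, this settles
$\rho\le\delta$. For $\rho>\delta$ we have
$|Z_t|\le2\delta^{-2}\|q_t\|_\Theta+\delta^{-1}\|\partial q_t(\theta^*)\|\in\L^1$.

\medskip\noindent\emph{Positive mean.} Condition on $\mathcal F_{t-1}$. At $\theta^*$, formula
\eqref{eq:d2} and Var give
\[
\E Z_t(0,v)=\E\Big[\frac{\dot f^2}{H}+\frac{\dot H^2}{2H^2}\Big]\in(0,\infty).
\]
For $\theta\ne\theta^*$, put $w=H^t_{\theta^*}/H^t_\theta$. Since $w-1-\log w>0$ unless $w=1$,
Id$(\Theta)$ gives
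\begin{equation}\label{eq:KL}
\E\big[q_t(\theta)-q_t(\theta^*)\big]
=\E\Big[\frac{(f^t_\theta-f^t_{\theta^*})^2}{H^t_\theta}+w-1-\log w\Big]\in(0,\infty).
\end{equation}
For $\theta=\theta^*+\rho v$ this equals $\rho^2\,\E Z_t(\rho,v)$, because
$\partial q_t(\theta^*)$ is centred.

\medskip
By Lemma \ref{lem:2}, almost surely, for all large $n$ and every
$\theta=\theta^*+\rho v\in\Theta_\M$,
\[
\sum_{t=1}^n\big(q_t(\theta)-q_t(\theta^*)\big)=\rho^2\sum_{t=1}^nZ_t(\rho,v)+\rho\,v^\top S_n
\ge2cn\rho^2-\rho\|S_n\|\ge cn\rho^2-\frac{\|S_n\|^2}{4cn}.
\]
This is \eqref{eq:quad}.\qed

\subsection{Proof of Theorem \ref{theo:1}}\label{sub:theo}

Write $\widehat\theta=\widehat\theta(\widehat m)$. The pair $(\widehat m,\widehat\theta)$
minimizes $\sum_{t=1}^n\widehat q_t(\theta)+|m|\kappa_n$ over $m\in\M$ and
$\theta\in\Theta(m)$. Comparing it with $(m^*,\theta^*)$, we get
\begin{equation}\label{eq:basic}
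\sum_{t=1}^n\big(q_t(\widehat\theta)-q_t(\theta^*)\big)+\big(|\widehat m|-|m^*|\big)\kappa_n
\le2\Delta_n .
\end{equation}
Let $E_n$ be the event that \eqref{eq:quad} holds and $\|S_n\|^2/(4cn)+2\Delta_n<\kappa_n$.
Since $\kappa_n\to\infty$, Proposition \ref{prop:1}, Markov's inequality and Lemma \ref{lem:1}
show that $\P(E_n)\to1$. On $E_n$, inequality \eqref{eq:basic} yields
\[
c\,n\,\|\widehat\theta-\theta^*\|^2+\big(|\widehat m|-|m^*|\big)\kappa_n<\kappa_n,
\]
and therefore
\[
|\widehat m|\le|m^*|\qquad\text{and}\qquad
\|\widehat\theta-\theta^*\|^2\le\frac{(d+1)\,\kappa_n}{cn}\longrightarrow0 .
\]
The second bound proves that $\widehat\theta\to\theta^*$ in probability. It also shows that, on
$E_n$ and for $n$ beyond a deterministic rank, $\widehat\theta_i\ne0$ whenever
$\theta_i^*\ne0$. Then $\theta^*\in\Theta(\widehat m)$, so $m^*\subset\widehat m$ by
\eqref{eq:true}, and the first bound forces $\widehat m=m^*$.\qed

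\subsection{Proof of Corollary \ref{cor:1}}

1. Lemma \ref{lem:1}, \eqref{eq:KL} and \eqref{eq:basic} use neither Var nor S. Fix
$\varepsilon>0$. By \eqref{eq:KL}, Lemma \ref{lem:2} applies to $q_t(\theta)-q_t(\theta^*)$ on
$\{\theta\in\Theta:\|\theta-\theta^*\|\ge\varepsilon\}$. By \eqref{eq:basic}, the sum of these
differences at $\widehat\theta$ is at most $d\kappa_n+2\Delta_n=o(n)$. So, almost surely,
$\widehat\theta$ is eventually outside this set.

\medskip\noindent
2. Stout \cite{Stout} proved that the partial sums of a stationary, ergodic and square
integrable sequence of martingale differences are $O(\sqrt{n\log\log n})$ a.s. Applied to each
coordinate of $S_n$, this gives $\|S_n\|^2/n=o(\kappa_n)$ a.s. Hence, almost surely, $E_n$
occurs for all large $n$.\qed

\subsection{Proof of Proposition \ref{prop:2}}

In both families $X_t=\xi_t$, and $f_\theta$ is linear in $x$ with smooth coefficients whose
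absolute values add up to less than $1$. So $\Theta\subset\Theta(r)$ for every $r$, and the
variable $f^0_\theta$ determines the coefficients.

In (a), the coefficient of $x_k$ vanishes unless $k-1<|\theta|^{-1}<k+1$, so its $j$th
derivative is $O(k^{2j-7})$ uniformly, for $j\le2$. The coefficients add up to $\theta^7$, which
identifies $\theta$, and S holds. In (b), $\alpha_k(f_\theta,\Theta)=O(k^{-7})$, while
$\partial f_\theta(x)=x_1$ and $\partial^2f_\theta=0$ on $\Theta$. The coefficient of $x_1$
identifies $\theta$, and Var holds. In both families the Lipschitz conditions follow, and the
series in K$_0(\Theta)$ and in K$(\Theta)$ converge for every penalty $\kappa_n\ge1$.

We now show that $\Lambda_n\to\infty$ in probability. Put $\theta^{(k)}=1/k$ in (a) and
$\theta^{(k)}=\exp(-k)$ in (b). Then $f_{\theta^{(k)}}(x)=k^{-7}x_k+\varepsilon_kx_1$ with
$0\le\varepsilon_k\le\exp(-k)$. Fix $J\ge1$, let $N=\lfloor n^{1/14}\rfloor$, and take $k=N+j$
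with $1\le j\le J$. Since $\sqrt n\,k^{-7}\to1$ and $\sqrt n\,\varepsilon_k\to0$,
\[
\Lambda_n\ge\sum_{t=1}^n\Big(2X_t\widehat f^t_{\theta^{(k)}}
-\big(\widehat f^t_{\theta^{(k)}}\big)^2\Big)=2Y_{n,j}-1+o_\P(1),
\qquad Y_{n,j}=\frac1{\sqrt n}\sum_{t=k+1}^nX_tX_{t-k}.
\]
For $b\in\R^J$, the variable $\sum_jb_jY_{n,j}$ is a sum of martingale differences. Their fourth
moments add up to $O(1/n)$, and their conditional variances add up to
\[
\frac1n\sum_{s=1}^{n-N}\Big(\sum_{j\le J,\ j<s}b_jX_{s-j}\Big)^2\longrightarrow\|b\|^2
\quad\text{a.s.}
\]
These two properties imply convergence in law to $\mathcal N(0,\|b\|^2)$, by the martingale
central limit theorem \cite[Corollary 3.1]{HH}. So $(Y_{n,j})_{j\le J}$ converges in law to a
standard Gaussian vector, and for every real $y$,
\[
\limsup_{n\to\infty}\P(\Lambda_n\le y)\le\P(2\xi_0-1\le y)^J .
\]
Letting $J\to\infty$ proves the claim.

Finally, choose integers $1=n_1<n_2<\cdots$ with $n_i\ge i^2$ and $\P(\Lambda_n\le i)\le1/i$ for
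all $n\ge n_i$. Set $\kappa_n=i$ for $n_i\le n<n_{i+1}$. Then $\kappa_n\to\infty$,
$1\le\kappa_n\le\sqrt n$, and $\P(\widehat m=m^*)\le\P(\Lambda_n\le\kappa_n)\to0$.\qed

\end{document}
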